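# A short proof of the oracle property for ultra-high dimensional partially linear varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Wang, Xue, Li and Lu (2019) states that, in a sparse ultra-high dimensional partially linear varying coefficient model, the oracle spline estimator is a local minimizer of the SCAD penalized criterion with probability tending to one. We give a short proof based on adding one observation to the sample. It uses no eigenvalue bound for a random matrix and no property of splines except their order of approximation. It also dispenses with two of the original conditions and weakens a third. A supplementary argument gives the convergence rates and asymptotic normality. The original statement omits a design condition on which its proof relies. We work under a weaker one, which is automatic when the number of active covariates is bounded, and show by example that it cannot be deleted.

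**Keywords** High dimensionality · Partially linear varying coefficient model · Leave-one-out · Nonconvex penalty · Oracle property

## 1 Introduction

When covariates outnumber observations, a selection method is usually judged against the estimator that one would use if the relevant covariates were known. The SCAD penalty of Fan and Li (2001) was designed to match this benchmark. For linear models with more covariates than observations, Kim et al. (2008) showed that the benchmark is itself a local minimizer of the penalized criterion. Fan and Lv (2011) treated generalized linear models.

This paper concerns the same question for the partially linear varying coefficient model

$$Y_i=x_i^\top\beta_0+z_i^\top\alpha_0(u_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The observations are independent and identically distributed, with $x_i\in\mathbb R^{p}$, $z_i\in\mathbb R^d$ and $u_i\in[0,1]$, and $\varepsilon_i$ is independent of $(x_i,z_i,u_i)$. The law of $(z_i,u_i,\varepsilon_i)$ is fixed. The linear part, including its dimension $p$, may change with $n$.

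For fixed $p$, estimation in (1) was studied by Fan and Huang (2005) and Ahmad et al. (2005). Li et al. (2011) let the dimension diverge, and Wang et al. (2019, Theorem 3) obtained the oracle property for $p\gg n$. Their proof begins with an eigenvalue lemma for the sample Gram matrix, for which they refer to Stone (1985) and Zhou et al. (1998). It then derives convergence rates, applies Bernstein's inequality, and invokes an extension of the optimality conditions of Fan and Lv (2011).

Control of the Gram matrix is the standard route in series estimation (Newey 1997). In the partially linear model, where $z_i\equiv1$, the spline block of this matrix can be bypassed by conditioning on the $u_i$ (Donald and Newey 1994; Xie and Huang 2009). That device does not carry over to (1), because the residual of $x_i$ after projection on the varying coefficient part need not have mean zero given $(z_i,u_i)$.

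We avoid the Gram matrix altogether. Symmetry among $n+1$ observations bounds the prediction error at a new point, up to a weight that depends on the leverage of that point. This idea is due to Forster and Warmuth (2002), and Yang et al. (2023) applied it to series regression. Mourtada et al. (2021, Theorem 1) showed that the weight can be removed if the predictor is truncated. These results concern modified predictors, whereas we need the coefficients of ordinary least squares. The step that we add is a rescaling of the prediction error for each value of $u$. It makes the weight harmless and retains the error in the linear coefficients. The remaining check of local minimality follows the scheme of Kim et al. (2008) and Wang et al. (2019), and we carry it out directly.

Section 2 states the results. Section 3 explains why a design condition must be added to the original statement, and shows that ours holds whenever the original eigenvalue lemma does. Section 4 concludes. The proofs are in the Appendix.

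## 2 Methodology and asymptotic properties

Suppose that the nonzero entries of $\beta_0$ are the first $q\ge1$, and collect them in $\beta_{0I}$. A generic observation is written $(x,z,u,\varepsilon)$, and $x_A$ consists of the first $q$ coordinates of $x$. We suppress the dependence of $p,q,K$ and $\lambda$ on $n$. All constants, including those in the conditions, are independent of $n$ and of the coordinate. The positive constants $c$ and $C$ may change from line to line.

### 2.1 Oracle estimator

Let $k$ be the largest integer below $r$. Let $\mathcal H_r$ be the class of functions on $[0,1]$ whose $k$th derivative is Hölder continuous of order $r-k$, with a fixed constant. Let $\pi(u)\in\mathbb R^K$ be the normalized B-spline basis of a fixed order at least $r$ on quasi-uniform knots, and put $\Pi_i=z_i\otimes\pi(u_i)$. The oracle estimator is any measurable solution of

$$(\hat\beta^o_I,\hat\gamma^o)\in\operatorname*{argmin}_{\beta_I,\gamma}\sum_{i=1}^n(Y_i-x_{Ai}^\top\beta_I-\Pi_i^\top\gamma)^2. \tag{2}$$

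Set $\hat\beta^o=(\hat\beta_I^{o\top},0^\top)^\top\in\mathbb R^p$ and $\hat\alpha^o_l=\pi^\top\hat\gamma^o_l$. With $+$ denoting the Moore–Penrose inverse, define

$$M(u)=\mathrm E(zz^\top\mid u),\qquad L=z^\top M(u)^+z,$$

$$\Gamma=\mathrm E(x_Az^\top\mid u)M(u)^+z,\qquad v=x_A-\Gamma,\qquad \Xi=\mathrm E(vv^\top).$$

Thus $\Gamma$ is the projection of $x_A$ on the functions $z^\top g(u)$, as in Ahmad et al. (2005) and Wang et al. (2019). Since $z$ lies almost surely in the range of $M(u)$, we have

$$\mathrm E(vz^\top\mid u)=0,\qquad \mathrm EL\le d,\qquad (z^\top t)^2\le L\,t^\top M(u)t\quad\text{for all }t\in\mathbb R^d. \tag{3}$$

The following conditions are those of Wang et al. (2019), with their numbering.

- **(C1)** The coordinates of $x$ and $z$ are bounded, and the second moment matrix of $(x_A^\top,z^\top)^\top$ has its eigenvalues in $[c,C]$.
- **(C2)** The variable $u$ has an absolutely continuous density with values in $[c,C]$.
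- **(C3)** $\mathrm E\varepsilon=0$, $\mathrm E\varepsilon^2=\sigma^2$, and $\Pr(|\varepsilon|>t)\le C\exp(-ct^2)$ for $t\ge0$.
- **(C4)** Each $\alpha_{0l}$ belongs to $\mathcal H_r$, where $r>1.5$, and $K\asymp n^{1/(2r+1)}$.
- **(C5)** $q^3/n\to0$.
- **(C6)** Each $\Gamma_j$ equals $z^\top\varphi_j(u)$ for some $\varphi_j$ with components in $\mathcal H_r$.
- **(C7)** $\Xi$ is positive definite, understood uniformly in $n$: $\Xi\succeq\kappa I$ for a constant $\kappa>0$.

None of these controls $M(u)$, and Sect. 3 shows that some control is necessary. For the main theorem we need only the first of the next two conditions.

- **(C0)** Either $q$ is bounded or $\mathrm EL^2<\infty$.
- **(C0′)** $M(u)\succeq cI$ almost surely.

The original proof tacitly requires (C0′). Under (C1), this condition makes $L$ bounded and so implies (C0).

**Theorem 1** *Under (C0), (C1), (C3)–(C5) and (C7),*

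$$\|\hat\beta_I^o-\beta_{0I}\|=O_P\big(\sqrt{(K+q)/n}\big).$$

This rate is all that variable selection requires. The sharper conclusions below are not used in the proof of the main theorem.

**Theorem 2** *Under (C0′) and (C1)–(C7),*

$$\|\hat\beta^o_I-\beta_{0I}\|=O_P(\sqrt{q/n}),\qquad \sum_{l=1}^d\int_0^1(\hat\alpha_l^o-\alpha_{0l})^2=O_P\{(K+q)/n\}.$$

*If the deterministic matrices $Q_n$ have $q$ columns and a fixed number of rows, and $Q_nQ_n^\top\to\Psi$, then*

$$\sqrt n\,Q_n\Xi^{1/2}(\hat\beta_I^o-\beta_{0I})\xrightarrow{D}N(0,\sigma^2\Psi).$$

These are the conclusions of Theorems 1 and 2 of Wang et al. (2019). They state the rates without (C6) and (C7), but assume both conditions in their main theorem and its corollary.

### 2.2 Variable selection

Let $\mathcal S_n(\lambda)$ be the set of local minimizers of

$$l_n(\beta,\gamma)=\sum_{i=1}^n(Y_i-x_i^\top\beta-\Pi_i^\top\gamma)^2+n\sum_{j=1}^pp_\lambda(|\beta_j|), \tag{4}$$

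where $p_\lambda$ is the SCAD penalty with parameter $a>2$. We use only two of its properties: $p_\lambda(t)=\lambda t$ on $[0,\lambda]$, and $p_\lambda$ is constant on $[a\lambda,\infty)$. The last condition of Wang et al. (2019) is as follows.

- **(C8)** (i) $\min_{j\le q}|\beta_{0j}|\gg\lambda\gg\sqrt{(K+q)/n}$; (ii) $\max\{\sqrt n\log(p\vee n),\,nK^{-r}\}\ll n\lambda$.

**Theorem 3** *Assume (C0), (C1), (C3)–(C5), (C7), (C8)(i) and $\log p=o(n\lambda^2)$. Then*

$$\Pr\{(\hat\beta^o,\hat\gamma^o)\in\mathcal S_n(\lambda)\}\to1.$$

Conditions (C2) and (C6) are not needed. The requirement on $p$ is weaker than (C8)(ii), which demands $\log^2(p\vee n)=o(n\lambda^2)$. Theorems 2 and 3 together give the full oracle property.

**Corollary 1** *Under (C0′) and (C1)–(C8), there is an estimator that belongs to $\mathcal S_n(\lambda)$ with probability tending to one, vanishes in the coordinates $q<j\le p$, and satisfies all the conclusions of Theorem 2.*

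## 3 Studies of the design conditions

### 3.1 Comparison with the original proof

Put $W_i=(x_{Ai}^\top,\sqrt K\,\Pi_i^\top)^\top$. Lemma 1 of Wang et al. (2019), on which their proof rests, asserts in particular that

$$\Pr\Big(n^{-1}\sum_{i=1}^nW_iW_i^\top\succeq cI\Big)\to1. \tag{5}$$

**Proposition 1** *Under (C1), (C2) and (C4)–(C6), property (5) implies (C0′) and, for large $n$, the uniform bound in (C7).*

Hence Theorem 3 and Corollary 1 cover every model to which the original proof applies.

Property (5) does not follow from (C1) and (C2). For example, let $z$ be an independent random sign times $I(u>1/2)$. Then the matrix in (5) is singular, and $\alpha_0$ is not identified on $[0,1/2)$. Theorem 3 still applies to this design, because $L\le1$.

### 3.2 A counterexample

The following model shows that (C0) cannot be deleted. Take $d=1$, $\alpha_0=0$ and $u$ uniform. Let $\varepsilon,\xi,\eta$ be random signs, independent of each other and of the other variables used in the construction. Put

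$$\rho(u)=\exp(-2^k)\ \text{ on }(2^{-k},2^{1-k}],\ k\ge2,\qquad \rho(u)=0\ \text{ on }(1/2,1].$$

Given $u$, let $\omega$ be Bernoulli with mean $\rho(u)$, and set $z=\xi\{\rho(u)-\omega\}$.

Let $p=q$ be the power of two in $[2\log n,4\log n)$. Put $J_1=(1/q,2/q]$, and divide $(1/2,1]$ into equal intervals $J_2,\dots,J_q$. Let $g$ be the sum of the B-splines supported in $J_1$, and let $\omega'$ be an independent Bernoulli variable with mean $q/n$. Define

$$y_1=\xi g(u)+\eta\omega'I(u\in J_1),\qquad y_k=\eta I(u\in J_k)\quad(k\ge2),\qquad x=Ty.$$

Here $T$ is the Sylvester–Hadamard matrix: its entries are $\pm1$, its first row consists of ones, and $TT^\top=qI$. Finally, take $\lambda=q^{-2}$ and $\beta_{0j}=1/q+\lambda/2$ for all $j$.

**Proposition 2** *This model has centered covariates $x,z$ and satisfies (C1)–(C8), but*

$$\limsup_{n\to\infty}\Pr\{(\hat\beta^o,\hat\gamma^o)\in\mathcal S_n(\lambda)\}\le1-\tfrac12\exp(-1).$$

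## 4 Conclusion

The oracle estimator is a local minimizer of (4) as soon as its active coefficients are large and its inactive scores are small. The first property follows from a leave-one-out identity and a rescaling, and the second from a union bound. Splines enter the proof of Theorem 3 only through their approximation error. The theorem therefore holds for any $K$ basis functions that approximate the $\alpha_{0l}$ uniformly at the rate $K^{-r}$. Like the original result, it does not say which local minimizer an algorithm will find.

## Appendix: A lemma and proofs of main results

The complete proof of the main theorem consists of Lemma 1, the proof of Theorem 1 and the proof of Theorem 3. It quotes two textbook facts.

- **(F1)** Every function in $\mathcal H_r$ is within $CK^{-r}$, in the supremum norm, of a linear combination of the coordinates of $\pi$ (de Boor 2001, Chapter XII).
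- **(F2)** Under (C3), $\Pr(|\sum_ia_i\varepsilon_i|>t)\le2\exp(-ct^2/\sum_ia_i^2)$ for fixed $a_1,\dots,a_n$ and $t>0$ (Vershynin 2018, Theorem 2.6.3).

Write $w_i=(x_{Ai}^\top,\Pi_i^\top)^\top\in\mathbb R^m$, where $m=q+dK$. By (C4) and (C5),

$$K^{-2r}\le Cm/n,\qquad m^3/n\to0.$$

Choose $\gamma_0$ by applying (F1) to each $\alpha_{0l}$, and put $\theta_0=(\beta_{0I}^\top,\gamma_0^\top)^\top$. Then

$$Y_i=w_i^\top\theta_0+e_i,\qquad e_i=\varepsilon_i+R_i,\qquad R_i=z_i^\top\alpha_0(u_i)-\Pi_i^\top\gamma_0,\qquad |R_i|\le CK^{-r}.$$

Let $\delta=(\hat\beta_I^{o\top},\hat\gamma^{o\top})^\top-\theta_0$. Add an independent observation with index $n+1$, written $(x,z,u,\varepsilon)$. The error of the fit at this point is

$$f=w_{n+1}^\top\delta=x_A^\top b+z^\top g(u),\qquad b=\hat\beta_I^o-\beta_{0I},\qquad g_l=\pi^\top(\hat\gamma^o_l-\gamma_{0l}).$$

Let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(w_i^\top\theta)_{i\le n+1}:\theta\in\mathbb R^m\}$, and let $h=H_{n+1,n+1}\in[0,1]$. We write $\mathrm E_*$ for expectation over the new observation, with the sample held fixed.

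The lemma is a version of the bound of Forster and Warmuth (2002).

**Lemma 1** *Under (C1), (C3) and (C4), $\mathrm Eh\le m/n$ and $\mathrm E\{(1-h)^2f^2\}\le Cm/n$.*

*Proof* The $n+1$ observations are exchangeable and $\operatorname{tr}H\le m$, which gives the first claim. Next, write

$$(e_1,\dots,e_n,f)=(w_1^\top\delta,\dots,w_{n+1}^\top\delta)+(e_1-w_1^\top\delta,\dots,e_n-w_n^\top\delta,0).$$

The first vector on the right is in the range of $H$. The second is orthogonal to that range, by the normal equations of (2). Apply $H$ and take the last coordinate. With $e=(e_1,\dots,e_{n+1})^\top$, this gives

$$(1-h)f=(He)_{n+1}-he_{n+1}.$$

By exchangeability and the independence of the errors from the covariates,

$$\mathrm E(He)_{n+1}^2=\frac{\mathrm E\|He\|^2}{n+1}\le\frac{\sigma^2m}{n+1}+CK^{-2r},\qquad \mathrm E(he_{n+1})^2\le C\,\mathrm Eh.$$

Both bounds are at most $Cm/n$. □

*Proof of Theorem 1* Fix the sample and write $\|\cdot\|_u$ for the $L^2$ norm conditional on $u$. By (C1), $|x_A^\top b|\le B:=C\sqrt q\,\|b\|$. Put

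$$N=\|f\|_u,\qquad D=\|v^\top b\|_u.$$

Given $u$, both $f$ and $x_A^\top b$ have residual $v^\top b$ after projection on the coordinates of $z$. Hence $D\le N$ and $D\le B$. Also $\|z^\top g(u)\|_u\le N+B$, so (3) gives $|f|\le B+\sqrt L\,(N+B)$.

Define the rescaled error $s=fD/N$, with $s=0$ if $N=0$. The preceding bounds and (C7) give

$$|s|\le|f|,\qquad |s|\le B(1+2\sqrt L),\qquad \mathrm E_*s^2=\mathrm E_*D^2=b^\top\Xi b\ge\kappa\|b\|^2.$$

Since $(1-h)^2\ge1-2h$, it follows that

$$\mathrm E_*\{(1-h)^2f^2\}\ \ge\ \mathrm E_*\{(1-2h)s^2\}\ \ge\ \|b\|^2\big[\kappa-Cq\,\mathrm E_*\{h(1+L)\}\big]. \tag{6}$$

The left side is $O_P(m/n)$ by Lemma 1 and Markov's inequality. It therefore suffices to show that $q\,\mathrm E\{h(1+L)\}\to0$, for then the bracket is $\kappa-o_P(1)$.

If $\mathrm EL^2<\infty$, the Cauchy–Schwarz inequality and $h^2\le h$ bound this quantity by $Cq\sqrt{m/n}\to0$. If $q$ is bounded, it tends to zero because $0\le h\le1$, $\mathrm Eh\to0$, and $L$ is integrable with a fixed law. □

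*Proof of Theorem 2* Write $\|f\|_*^2=\mathrm E_*f^2$. The preceding proof shows that $\kappa\|b\|^2\le\|f\|_*^2$. By (C0′), (C2) and (C1),

$$\int_0^1\|g\|^2\le C\|z^\top g(u)\|_*^2\le C(\|f\|_*^2+\|b\|^2)\le C\|f\|_*^2.$$

On each knot interval, whose length is at least $c/K$, the components of $g$ are polynomials of bounded degree. Equivalence of norms on such polynomials gives $\sup\|g\|^2\le CK\int_0^1\|g\|^2$. Thus $f^2\le Cm\|f\|_*^2$, and

$$\mathrm E_*\{(1-h)^2f^2\}\ge\|f\|_*^2(1-Cm\,\mathrm E_*h).$$

Since $m^2/n\to0$, Lemma 1 yields $\|f\|_*^2=O_P(m/n)$. With (F1), this proves the rate for $\hat\alpha^o$.

By (C0′) and (C1), the coordinates of $v$ are bounded. In $v_j=x_j-z^\top\varphi_j(u)$, replace $\varphi_j$ by its spline approximation from (F1), and call the resulting vector $\tilde v$. Then

$$\|\tilde v-v\|\le C\sqrt qK^{-r},\qquad \|\tilde v\|\le C\sqrt q.$$

Let $\mathrm E_n$ denote the average over $i\le n$, with $f_i=w_i^\top\delta$. Because $\tilde v$ is a linear function of $w$, the normal equations give $\mathrm E_n(\tilde vf)=\mathrm E_n(\tilde ve)$. By (3), $\mathrm E_*(vf)=\Xi b$. Therefore

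$$\Xi b-\mathrm E_n(v\varepsilon)=\mathrm E_*\{(v-\tilde v)f\}+(\mathrm E_*-\mathrm E_n)(\tilde vf)+\mathrm E_n\{(\tilde v-v)e+vR\}.$$

Each term on the right is $O_P(\sqrt q\,m/n)$:

1. The first has norm at most $C\sqrt qK^{-r}\|f\|_*$.
2. Let $\psi$ be an $L^2$-orthonormal basis of the span of the coordinates of $w$. The second term has norm at most $\|f\|_*$ times the Frobenius norm of $(\mathrm E-\mathrm E_n)(\tilde v\psi^\top)$. That norm has second moment at most $n^{-1}\mathrm E(\|\tilde v\|^2\|\psi\|^2)\le Cqm/n$.
3. The third is an average of independent, identically distributed vectors with second moment $O(qK^{-2r})$. Since $\mathrm E(vR)=0$ by (3), their mean is $\mathrm E\{(\tilde v-v)R\}$, of norm $O(\sqrt qK^{-2r})$.

As $qm^2/n\to0$, condition (C7) now gives

$$b=\Xi^{-1}\mathrm E_n(v\varepsilon)+o_P(n^{-1/2})$$

in Euclidean norm. The rate for $b$ follows from $\mathrm E\|\mathrm E_n(v\varepsilon)\|^2\le Cq/n$.

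Finally, the vectors $U_i=Q_n\Xi^{-1/2}v_i\varepsilon_i$ are independent and centered, with covariance $\sigma^2Q_nQ_n^\top\to\sigma^2\Psi$ and $\mathrm E\|U_i\|^4\le Cq^2=o(n)$. Lyapunov's central limit theorem for $n^{-1/2}\sum_iU_i$ gives the normal limit. □

*Proof of Theorem 3* Let $X_j=(x_{1j},\dots,x_{nj})^\top$, and let $P$ be the orthogonal projection of $\mathbb R^n$ onto the column space of the design in (2). In vector notation, the oracle residual is $\hat e=(I-P)(\varepsilon+R)$. We claim that, with probability tending to one,

$$\min_{j\le q}|\hat\beta_j^o|>a\lambda,\qquad \max_{j>q}|X_j^\top\hat e|\le n\lambda/2. \tag{7}$$

The first inequality follows from Theorem 1 and (C8)(i). For the second, note that $\|(I-P)X_j\|\le C\sqrt n$. Hence $|X_j^\top(I-P)R|\le CnK^{-r}=o(n\lambda)$ uniformly in $j$. Applying (F2) conditionally on the covariates, we obtain

$$\Pr\Big\{\max_{j>q}|X_j^\top(I-P)\varepsilon|>n\lambda/4\Big\}\le2p\exp(-cn\lambda^2)\to0.$$

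This proves the claim.

Suppose that (7) holds. Take any $\tau\in\mathbb R^{dK}$, and any $t\in\mathbb R^p$ so small that $|\hat\beta^o_j+t_j|>a\lambda$ for $j\le q$ and $|t_j|\le\lambda$ for $j>q$. The penalties on the first $q$ coordinates do not change, and $\hat e$ is orthogonal to the design in (2). Thus

$$l_n(\hat\beta^o+t,\hat\gamma^o+\tau)-l_n(\hat\beta^o,\hat\gamma^o)=\sum_{i=1}^n(x_i^\top t+\Pi_i^\top\tau)^2+\sum_{j>q}\big(n\lambda|t_j|-2t_jX_j^\top\hat e\big)\ge0.\qquad\square$$

*Proof of Proposition 1* The matrix in (5) is positive semidefinite, so taking expectations gives $\mathrm E(W_1W_1^\top)\succeq cI/2$ for large $n$. The B-splines are nonnegative, sum to one and have integrals $O(1/K)$. Jensen's inequality therefore gives $\int_0^1(\pi^\top\gamma)^2\le C\|\gamma\|^2/K$. With (C2), we obtain

$$\mathrm E\{x_A^\top b+z^\top g(u)\}^2\ge c\{\|b\|^2+\mathrm E\|g(u)\|^2\} \tag{8}$$

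for every $b\in\mathbb R^q$ and every vector $g$ of splines.

Take $b=0$ and let $n\to\infty$. By approximation, $\mathrm E\{g(u)^\top M(u)g(u)\}\ge c\,\mathrm E\|g(u)\|^2$ for all smooth $g$, and hence for all bounded measurable $g$. This is (C0′).

Next choose $g$ so that $x_A^\top b+z^\top g(u)=\tilde v^\top b$, with $\tilde v$ as in the proof of Theorem 2. By (3), the left side of (8) is at most $b^\top\Xi b+CqK^{-2r}\|b\|^2$. Since $qK^{-2r}\to0$, the uniform bound in (C7) follows. □

*Proof of Proposition 2* The random signs make $x$ and $z$ centered, and $\mathrm Ez^2$ is a positive constant. At most one $y_k$ is nonzero, so $|x_j|\le2$. Since $\mathrm E(\xi z\mid u)=0$, we have $\mathrm E(xz\mid u)=0$ and $\Gamma=0$.

The function $g$ takes values in $[0,1]$, and equals one on $J_1$ except within $O(1/K)$ of its endpoints. The eigenvalues of $\Xi$ are $q\,\mathrm Ey_k^2$, which therefore tend to $1$ for $k=1$ and to $1/2$ for $k\ge2$. This verifies (C1), (C6) and (C7). The other conditions are immediate, since $q\asymp\log n$.

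On $J_1$ we have $\rho=\exp(-q)\le n^{-2}$, and $\Pr(u\in J_1,\omega'=1)=1/n$. Consider the event on which:

- each $J_k$ contains at least $n/(4q)$ of the $u_i$;
- no observation in $J_1$ has $\omega=1$;
- exactly one observation in $J_1$, say the $i$th, has $\omega'=1$.

The first two requirements hold with probability tending to one, by Chebyshev's inequality and union bounds. The probability of the event thus tends to $\exp(-1)$. We work on this event.

Reparametrize by $\vartheta=T^\top\beta$, so that $x^\top\beta=y^\top\vartheta$ and $\beta_1=q^{-1}\sum_k\vartheta_k$. For $k\ge2$, the design column of $y_k$ has support disjoint from all other columns. Hence $\hat\vartheta_k-\vartheta_{0k}$ is centered with conditional variance at most $4q/n$.

Throughout the sample, $\xi g(u)=\exp(q)\,zg(u)$. Modulo the spline columns, the column of $y_1$ is therefore $\eta_i$ times the $i$th unit vector. Let $S$ be the orthogonal projection onto the spline columns. Given all the $z$'s and $u$'s, the index $i$ is uniform among the observations in $J_1$. As $\operatorname{tr}S\le K$, we get $S_{ii}=O_P(Kq/n)$. When $S_{ii}<1$, every solution of (2) satisfies

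$$\hat\vartheta_1-\vartheta_{01}=\eta_i\varepsilon_i-\frac{\eta_i\sum_{k\ne i}S_{ik}\varepsilon_k}{1-S_{ii}},$$

and the last term has conditional variance $S_{ii}/(1-S_{ii})$. Consequently

$$\hat\beta_1^o=\lambda/2+(1+\eta_i\varepsilon_i)/q+O_P(\sqrt{Kq/n}).$$

The remainder is $o_P(\lambda)$, and $\eta_i\varepsilon_i=-1$ with conditional probability $1/2$. Thus $0<\hat\beta_1^o<\lambda$ with probability at least $\frac12\exp(-1)-o(1)$. At such a point $\partial l_n/\partial\beta_1=n\lambda\ne0$, so it is not a local minimizer. □

## References

Ahmad, I., Leelahanon, S., Li, Q. (2005). Efficient estimation of a semiparametric partially linear varying coefficient model. *The Annals of Statistics*, *33*, 258–283.

de Boor, C. (2001). *A practical guide to splines*. New York: Springer.

Donald, S. G., Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis*, *50*, 30–40.

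Fan, J., Huang, T. (2005). Profile likelihood inferences on semiparametric varying-coefficient partially linear models. *Bernoulli*, *11*, 1031–1057.

Fan, J., Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, *96*, 1348–1360.

Fan, J., Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Transactions on Information Theory*, *57*, 5467–5484.

Forster, J., Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, *64*, 76–102.

Kim, Y., Choi, H., Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association*, *103*, 1665–1673.

Li, G., Xue, L., Lian, H. (2011). Semi-varying coefficient models with a diverging number of components. *Journal of Multivariate Analysis*, *102*, 1166–1174.

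Mourtada, J., Vaškevičius, T., Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics*, *79*, 147–168.

Stone, C. J. (1985). Additive regression and other nonparametric models. *The Annals of Statistics*, *13*, 689–705.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge: Cambridge University Press.

Wang, Z., Xue, L., Li, G., Lu, F. (2019). Spline estimator for ultra-high dimensional partially linear varying coefficient models. *Annals of the Institute of Statistical Mathematics*, *71*, 657–677.

Xie, H., Huang, J. (2009). SCAD-penalized regression in high-dimensional partially linear models. *The Annals of Statistics*, *37*, 673–696.

Yang, Y., Kuchibhotla, A. K., Tchetgen Tchetgen, E. J. (2023). Forster–Warmuth counterfactual regression: A unified learning approach. arXiv:2307.16798.

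Zhou, S., Shen, X., Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *The Annals of Statistics*, *26*, 1760–1782.
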